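# Sharp lower bounds for the MRMIL projection methods with an adaptive initial steplength

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study Fang's three MRMIL methods for monotone equations with the finite-difference initial steplength used in their numerical tests. For strongly monotone linear systems with a large condition number $\kappa$, and starting points within a fixed distance of the solution, the worst-case number of iterations needed to reduce the error by a factor $\epsilon$ is $\Theta(\kappa^2\log(1/\epsilon))$. The lower bound is attained in $\mathbb R^3$. It holds for all parameters of MRMIL1, and for explicit parameter ranges of MRMIL2 and MRMIL3 that contain the tested values. A modified steplength of the same cost needs only $O(\kappa\log(1/\epsilon))$ iterations on these systems. For symmetric positive definite systems, the worst-case order is $\kappa\log(1/\epsilon)$. If $\kappa$ is large and the extreme eigenvalues are simple, we find the exact convergence factor on an open set of starting points. It is the same for the three methods and is worse than that of steepest descent.

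**Keywords:** Systems of monotone equations; Hyperplane projection method; RMIL direction; Adaptive initial steplength; Lower complexity bound

## 1 Introduction

This paper is concerned with the speed of derivative-free methods for the system

$$F(x)=0, \tag{1}$$

in which the map $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

Solodov and Svaiter [16] solved (1) by projecting each iterate onto a hyperplane that separates it from the solutions. Li and Li [10], Ahookhosh *et al.* [1], and Papp and Rapajić [12] used this projection with conjugate gradient directions. Fang [6] derived three directions, MRMIL1, MRMIL2 and MRMIL3, from the RMIL formula of Rivaie *et al.* [15], and proved their global convergence for Lipschitz continuous $F$.

The theorem in [6] assumes that every line search starts from the same constant. The experiments in [6], following [1, 10, 12], start it instead from

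$$s_k=\frac{|F_k^Td_k|}{|\Delta_k^Td_k|},\qquad \Delta_k=\frac{F(x_k+td_k)-F_k}{t}, \tag{2}$$

where $F_k=F(x_k)$, $d_k$ is the search direction and $t=10^{-8}$.

Convergence rates are known for related methods. Ou and Li [11] and Jin *et al.* [8] obtained rates under an error bound for general frameworks with a constant initial steplength. Kimiaei *et al.* [9] proved an $O(\epsilon^{-2})$ bound, and linear convergence under an error bound, for safeguarded directions and a different line search. These are upper bounds, and they do not treat (2). Das Gupta *et al.* [5] studied the worst case of conjugate gradient methods for minimization, where there is no projection step. To our knowledge, no sharp rate has been published for a projection method that uses (2).

Let $F$ be affine, $\mu$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\mu$. The extragradient method reduces the error by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations [3]. This order is optimal for linear-span methods in high dimension [18]. For symmetric systems, the conjugate gradient method needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations. We show that the MRMIL methods with (2) square both dependences on $\kappa$. In the following summary, $\rho$ is the backtracking factor, $\gamma$ is the parameter of the directions, and the starting point lies within a fixed distance of the solution.

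1. On strongly monotone linear systems with large $\kappa$, the worst-case complexity is $\Theta(\kappa^2\log(1/\epsilon))$. The lower bound holds for MRMIL1 with all parameters, for MRMIL2 if $\rho>(\sqrt5-1)/2$, and for MRMIL3 if $\rho\ge1/2$ or $\gamma\le1/2$. The values $\rho=0.7$, $\gamma=1/4$ of [6] satisfy all of these conditions.
2. The loss is caused by (2). On the same systems, a suitable constant steplength, or a different use of the vector $\Delta_k$, gives $O(\kappa\log(1/\epsilon))$.
3. On symmetric systems with large $\kappa$, the worst-case complexity is $\Theta(\kappa\log(1/\epsilon))$. If the extreme eigenvalues are simple, the convergence factor on an open set of starting points is exactly
$$r(\kappa)=1-\frac{(1-\rho)\kappa}{(1-\rho)(\kappa+1)^2-\kappa}. \tag{3}$$
This remains true for mildly nonlinear maps, including test problem 8 of [6] on all sufficiently fine grids.

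We study the iteration after normalizing the residual, as Akaike [2] and Forsythe [7] did for gradient methods; see also Pronzato *et al.* [13]. In our first example, the normalized iteration is related to the relaxed steepest descent method of Raydan and Svaiter [14]. We find a slow orbit by a shooting argument in the spirit of Ważewski [17].

Section 2 states the algorithm. Section 3 proves the upper bounds, Sect. 4 proves the lower bounds, and Sect. 5 concludes. All norms are Euclidean, all arithmetic is exact, and $\omega=1-\rho$ throughout.

## 2 Algorithm

In this section, we recall the methods of [6]. Let $0<\gamma<1$ and $y_{k-1}=F_k-F_{k-1}$. The three directions have the form

$$d_0=-F_0,\qquad d_k=-\theta_kF_k+\beta_kd_{k-1}-\eta_ky_{k-1},\qquad \beta_k=\frac{F_k^Ty_{k-1}}{\|d_{k-1}\|^2}. \tag{4}$$

*MRMIL1 direction:* $\displaystyle\theta_k=1+\frac{(F_k^Ty_{k-1})^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^2}$ and $\eta_k=0$.

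*MRMIL2 direction:* $\displaystyle\theta_k=1+\frac{(F_k^Td_{k-1})^2\|y_{k-1}\|^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^4}$ and $\eta_k=0$.

*MRMIL3 direction:* $\theta_k=1$ and $\eta_k=\beta_k/(4\gamma)$.

Put $T_0=0$ and $T_k=\|y_{k-1}\|/\|d_{k-1}\|$. For any steplengths, all three directions satisfy

$$F_k^Td_k\le-(1-\gamma)\|F_k\|^2,\qquad \|d_k\|\le\Big(1+T_k+\frac{T_k^2}{4\gamma}\Big)\|F_k\|; \tag{5}$$

see [6, (14), (16), (18) and (27)–(29)]. In particular, $\|d_k\|\ge(1-\gamma)\|F_k\|$.

**Algorithm 1** (MRMIL)

*Step 0:* Take $x_0\in\mathbb R^n$, $\sigma>0$, $t>0$ and $\rho,\gamma\in(0,1)$. Put $k=0$.

*Step 1:* Stop if $F_k=0$. Otherwise compute $d_k$ from (4), and an initial steplength $s_k$.

*Step 2:* Let $\alpha_k$ be the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ for which

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{6}$$

Put $z_k=x_k+\alpha_kd_k$ and $g_k=F(z_k)$. Stop if $g_k=0$.

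*Step 3:* Put

$$x_{k+1}=x_k-\lambda_kg_k,\qquad\lambda_k=\frac{g_k^T(x_k-z_k)}{\|g_k\|^2}.$$

Increase $k$ by one and return to Step 1.

We consider three rules for $s_k$.

*Rule A:* $s_k$ is given by (2), as in the experiments of [6].

*Rule B:* $s_k=\rho|F_k^Td_k|/(\|\Delta_k\|\|d_k\|)$.

*Rule C:* $s_k=\vartheta/L$, where $\vartheta=\rho(1-\gamma)(2+\frac1{4\gamma})^{-2}$ and $L$ is a Lipschitz constant of $F$.

Rule B uses the same finite difference as Rule A. For an affine map and $d_k=-F_k$, it is $\rho$ times the steplength of Dai and Yang [4]. Rule C is a special case of the constant steplength analysed in [6].

Let $x^*$ solve (1), and write $e_k=x_k-x^*$ and $h_k=\|x_{k+1}-x_k\|$. Step 3 gives $h_k\le\alpha_k\|d_k\|$ and the standard relation [16]

$$\|e_k\|^2-\|e_{k+1}\|^2=\lambda_kg_k^T(x_k-z_k)+2\lambda_kg_k^T(z_k-x^*)\ge h_k^2. \tag{7}$$

## 3 Convergence analysis

In this section, we prove upper bounds for the following class of problems. All statements refer to iterations at which the algorithm does not stop.

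**Assumption 3.1** $F(x)=A(x-x^*)$, where $\|A\|\le L$ and $v^TAv\ge\mu\|v\|^2$ for all $v$, with $\mu>0$. We put $\kappa=L/\mu$ and $R=\|e_0\|$.

Let $\hat s_k=|F_k^Td_k|/(d_k^TAd_k)$. Then

$$-F(x_k+\alpha d_k)^Td_k=(1-\alpha/\hat s_k)\,|F_k^Td_k|. \tag{8}$$

Under Rule A we have $s_k=\hat s_k$. Hence the first trial point is rejected unless it is the solution.

**Lemma 3.1** *Let Assumption 3.1 hold, and let Algorithm 1 use any of the three directions and any of Rules A, B and C. Put*

$$c_k=\frac{|F_k^Td_k|}{\|F_k\|\|d_k\|},\qquad \vartheta_0=(1-\gamma)\vartheta,\qquad\chi=\min\Big\{1,\frac{\omega}{2\sigma R}\Big\}.$$

*Then*

$$\alpha_k\le\rho\hat s_k,\qquad h_k\ge\frac{\omega\vartheta_0\chi c_k^2}{2L}\|F_k\|. \tag{9}$$

*Under Rules B and C, we also have $\|g_k\|\le2\|F_k\|$.*

*Proof* Put $\bar\alpha=\rho\hat s_k$ under Rule A, and $\bar\alpha=s_k$ under the other rules. In each case $\alpha_k$ is found by backtracking from $\bar\alpha$.

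Under Rule C we have $T_k\le L\alpha_{k-1}\le1$ for $k\ge1$. So (5) gives $\bar\alpha L\|d_k\|^2\le\rho|F_k^Td_k|$. Thus both Rule B and Rule C satisfy

$$\bar\alpha\|Ad_k\|\|d_k\|\le\rho|F_k^Td_k|.$$

This implies $\bar\alpha\le\rho\hat s_k$ and $\|g_k\|\le\|F_k\|+\bar\alpha\|Ad_k\|\le2\|F_k\|$.

Let $\ell=\alpha_k\|d_k\|$. We claim that

$$L\ell\ge\vartheta_0\chi c_k\|F_k\|. \tag{10}$$

Suppose that $\alpha_k=\bar\alpha$. Then $L\ell\ge\rho c_k\|F_k\|$ under Rules A and B, and $L\ell\ge\vartheta_0\|F_k\|$ under Rule C. Since $\vartheta_0\le\rho$, (10) holds.

Otherwise the trial $\alpha_k/\rho\le\rho\hat s_k$ was rejected. With $\ell'=\ell/\rho$, relations (6) and (8) give

$$\omega c_k\|F_k\|<\sigma\ell'(\|F_k\|+L\ell').$$

Hence $L\ell'\ge\|F_k\|$ or $\ell'>\omega c_k/(2\sigma)$. By (7), $\|F_k\|\le LR$, so both cases give (10).

Finally, (8) yields

$$h_k=\frac{-\alpha_kg_k^Td_k}{\|g_k\|}\ge\frac{\omega c_k\|F_k\|\,\ell}{\|F_k\|+L\ell}.$$

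The last expression increases with $\ell$, so (10) implies (9). □

**Lemma 3.2** *Under the hypotheses of Lemma 3.1, there is $b\in(0,1]$, depending only on $\rho$, $\gamma$ and an upper bound for $\sigma R$, with the following property. For every $k$, the inequality $h_j\ge b\|F_j\|/L$ holds for $j=k$ or for $j=k+1$.*

*Proof* Suppose that $h_k<\|F_k\|/L$. Then $T_{k+1}\le Lh_k/\|d_k\|\le1/(1-\gamma)$. By (5), $c_{k+1}$ is at least a positive constant that depends only on $\gamma$. Now apply (9) at iteration $k+1$. □

**Theorem 3.3** *Let Assumption 3.1 hold, and let Algorithm 1 use any of the three directions. There is $c>0$, depending only on $\rho$, $\gamma$ and an upper bound for $\sigma R$, such that:*

*(i) under Rule A, $\|e_{k+2}\|^2\le(1-c\kappa^{-2})\|e_k\|^2$;*

*(ii) under Rule A with $A=A^T$, and under Rules B and C with any $A$, $\|e_{k+2}\|^2\le(1-c\kappa^{-1})\|e_k\|^2$.*

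*Proof* Take $j\in\{k,k+1\}$ from Lemma 3.2. Since $\|F_j\|\ge\mu\|e_j\|$, we have $h_j\ge b\|e_j\|/\kappa$. Together with (7), this proves (i).

For (ii), relations (8) and (9) give

$$h_j\|g_j\|=g_j^T(x_j-z_j)\ge\omega\alpha_j|F_j^Td_j|\ge\omega\alpha_j^2d_j^TAd_j\ge\omega\mu\|x_j-z_j\|^2. \tag{11}$$

Also $g_j^T(z_j-x^*)\ge\mu\|z_j-x^*\|^2$. Hence (7) implies

$$\|e_j\|^2-\|e_{j+1}\|^2\ge\tfrac12\omega\mu\lambda_j\|e_j\|^2. \tag{12}$$

If $A=A^T$, then $\|Ad_j\|^2\le Ld_j^TAd_j$, and (11) gives

$$\|g_j\|^2\le2\|F_j\|^2+2Lh_j\|g_j\|/\omega.$$

Therefore $\|g_j\|\le2\|F_j\|+2Lh_j/\omega$. By Lemma 3.1, this bound also holds under Rules B and C. Since $\|F_j\|\le Lh_j/b$, we obtain

$$\lambda_j=\frac{h_j}{\|g_j\|}\ge\frac1{L(2/b+2/\omega)}.$$

Substitution in (12) proves (ii). □

## 4 Worst-case examples

In this section, Algorithm 1 uses Rule A. We show that both of its bounds in Theorem 3.3 are sharp.

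### 4.1 A nonsymmetric system in three variables

**Assumption 4.1** For MRMIL2, $\rho^2+\rho>1$. For MRMIL3, $\min\{\omega,\gamma\}\le1/2$. For MRMIL1, there is no condition beyond $\rho,\gamma\in(0,1)$.

We take

$$F(x)=\begin{pmatrix}\mu&0&0\\0&\mu&-1\\0&1&\mu\end{pmatrix}x=(\mu I+B)x,\qquad\kappa=\sqrt{1+\mu^{-2}}. \tag{13}$$

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, keeping the real inner product, so that $B(\xi,w)=(0,iw)$. Write

$$F_k=af,\qquad d_k=-aD,\qquad f=(1,u),\qquad D=(p,w),\qquad a>0,$$

and define

$$\zeta=\frac{f^TD}{\|D\|^2},\qquad G=\mu\Big(\frac f{\rho\zeta}-D\Big)-BD,\qquad\tau=\frac{\omega f^TD}{\|G\|^2}.$$

Here $s_k=\zeta/\mu$. If the line search ends at its second trial, then

$$\alpha_k=\frac{\rho\zeta}\mu,\qquad g_k=a\alpha_kG,\qquad x_{k+1}=x_k-a\tau G. \tag{14}$$

Marking quantities of the next iteration by $+$, we get

$$F_{k+1}=a\big(f-\tau(\mu I+B)G\big),\qquad\frac{a_+}a=1-\tau\mu^2\Big(\frac1{\rho\zeta}-p\Big). \tag{15}$$

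Our aim is an orbit on which $\tau$, $p$ and $1/\zeta$ remain bounded independently of $\mu$. On such an orbit, $a$ changes by a relative amount $O(\mu^2)$ per iteration.

We call (15) together with (4) the *reduced iteration*. It commutes with positive scalings and with rotations of $\mathbb C$. It therefore acts on the *states*

$$S=(v,p,q,\psi),\qquad v=|u|,\quad q=|w|,\quad\psi=\arg(w/u).$$

The reduced iteration also makes sense for $\mu=0$, provided that $q>0$ and $f^TD>0$. In that case $a_+=a$, $\tau=\omega f^TD/q^2$, and

$$u_+=u-\tau w,\qquad p_+=\theta+\beta p,\qquad w_+=\theta u_++(\beta-\eta\tau)w, \tag{16}$$

where $\theta,\beta,\eta$ are the coefficients of $d_{k+1}$. For $W=\operatorname{Im}(\bar uw)=vq\sin\psi$, it follows that

$$W_+=(\beta-\eta\tau)W\qquad(\mu=0). \tag{17}$$

Define

$$\Phi(S)=\frac{\omega p}q-\rho v.$$

Let the weight $\varpi$ be $p$ for MRMIL1 and MRMIL2, and $q$ for MRMIL3.

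We fix constants that depend only on $\rho$ and $\gamma$. Take $M\ge3/\rho^2$. For MRMIL2, we also require

$$(\rho^2-\omega)M^2>\omega(1+2/\rho), \tag{18}$$

which is possible by Assumption 4.1. Put $K=1+M^2/\gamma$ and $P=KM+2M^2+1$. Choose $m\in(0,1)$ such that

$$\frac\omega{Km}-\rho m>M+1. \tag{19}$$

Let $Q$ be the compact set of triples $(v,p,q)$ with $m\le v\le M$ and

$$1\le p\le P,\qquad\rho v/2\le q\le P,\qquad p+vq\le p^2+q^2. \tag{20}$$

**Lemma 4.1** *Let Assumption 4.1 hold. Suppose that $\mu=0$, $\psi=0$, $(v,p,q)\in Q$ and $m\le\Phi(S)\le M$. Then $v_+=\Phi(S)$ and $\psi_+=0$. Moreover:*

*(i) $(v_+,p_+,q_+)$ satisfies all inequalities in (20) strictly;*

*(ii) $v_+=m$ implies $\Phi(S_+)>M+1$, and $v_+=M$ implies $\Phi(S_+)<0$;*

*(iii) $\Lambda:=|\beta-\eta\tau|\,\varpi/\varpi_+<1$.*

*Proof* We may take $a=1$, $u=v$ and $w=q$. Then (16) gives $u_+=-\Phi(S)$. So $v_+=\Phi(S)$, and the residual difference is $y=(0,-(v+v_+))$, with $v+v_+=\tau q$.

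Put $T=(v+v_+)/\|D\|$ and $X=\omega\zeta$. By (20), $T\le2M$ and $0<X\le\omega$. We have

$$\beta=\frac{v_+(v+v_+)}{\|D\|^2}>0,\qquad\beta p\le v_+T,\qquad\beta q=Xv_+.$$

Let $\tilde\theta=\theta$ for MRMIL1 and MRMIL2, and $\tilde\theta=1+T^2/(4\gamma)$ for MRMIL3. In every case $1\le\theta\le\tilde\theta\le K$, and (16) gives $w_+=-v_+(\tilde\theta-X)$. Hence $\psi_+=0$ and

$$\rho\tilde\theta v_+\le q_+\le Kv_+,\qquad1<p_+\le\tilde\theta+v_+T\le K+2M^2. \tag{21}$$

(i) The bounds on $p_+$ and $q_+$ follow from (21). Next, $f_+^TD=p-v_+q=\rho f^TD>0$ and $f_+^Ty>0$. Therefore

$$f_+^TD_+=\theta\|f_+\|^2+\beta f_+^TD+\eta f_+^Ty>\|f_+\|^2.$$

The Cauchy–Schwarz inequality gives first $\|D_+\|>\|f_+\|$ and then $f_+^TD_+<\|D_+\|^2$. This is the last inequality of (20), in strict form.

(ii) If $v_+=m$, use (19) and (21). For $v_+=M$, we distinguish two cases.

Case 1 (MRMIL1 and MRMIL3 directions): For MRMIL1,

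$$\tilde\theta=1+\frac{T^2M^2}{4\gamma(1+M^2)}.$$

Thus both directions satisfy $\tilde\theta\ge1+T^2/8\ge T/\sqrt2$. By (21), $p_+\le3M\tilde\theta$, and so

$$\omega p_+/q_+\le3\omega/\rho<\rho M.$$

Case 2 (MRMIL2 direction): From $M=\Phi(S)\le p/q\le2p/(\rho v)$ and $p\ge1$, we get

$$\beta p\le M(v+M)/p\le2/\rho+M^2.$$

Hence $p_+\le\theta(1+2/\rho+M^2)$. By (21) and (18),

$$\frac{\omega p_+}{q_+}\le\frac{\omega(1+2/\rho+M^2)}{\rho M}<\rho M.$$

(iii) For MRMIL1 and MRMIL2, $\Lambda=\beta p/(\theta+\beta p)<1$. For MRMIL3, put

$$Y=\frac{(\beta-\eta\tau)q}{v_+}=X\Big(1-\frac\tau{4\gamma}\Big).$$

Since $\tau=X\|D\|^2/q^2>X$, we have

$$Y<X\Big(1-\frac X{4\gamma}\Big)\le\min\{\omega,\gamma\}\le\frac12.$$

By (16), $q_+=v_+(1-Y)$. Hence $\Lambda=|Y|/(1-Y)<1$. □

For $\mu>0$, the condition $\psi=0$ is not preserved. Part (iii) will prevent the resulting errors from accumulating. For $0\le\delta\le1$, define the compact set

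$$\mathcal K_\delta=\{S:\ (v,p,q)\in Q,\ |\psi|\le\pi/2,\ |W|\le\delta\varpi\}.$$

**Lemma 4.2** *Let Assumption 4.1 hold. There are $\delta,\mu_0>0$, depending only on $\rho$ and $\gamma$, such that the following statements hold whenever $0\le\mu\le\mu_0$, $S\in\mathcal K_\delta$ and $\Phi(S)\ge0$:*

*(a) $|v_+-\Phi(S)|<m$;*

*(b) if $m\le v_+\le M$, then $S_+\in\mathcal K_\delta$;*

*(c) $v_+=m$ implies $\Phi(S_+)>M+1$, and $v_+=M$ implies $\Phi(S_+)<0$.*

*Proof* Represent a state by $u=v$ and $w=qe^{i\psi}$. On $\mathcal K_1$ we have $f^TD\ge1$ and $q\ge\rho m/2$. Thus there is $\mu_1>0$ such that $G\ne0$ and $a_+>0$ on $\mathcal K_1\times[0,\mu_1]$. The quantities $\tau,\theta,\beta,\eta,u_+,p_+,w_+$ are continuous on this set.

On $\mathcal K_0\times\{0\}$ we have $v_+=|\Phi(S)|$. By compactness, (a) holds for all small $\delta$ and $\mu_0$.

Consider the compact sets

$$\mathcal Z(\delta,\mu_0)=\{(S,\mu)\in\mathcal K_\delta\times[0,\mu_0]:\ \Phi(S)\ge0,\ m\le v_+\le M\}.$$

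They decrease to $\mathcal Z(0,0)$ as $\delta,\mu_0\downarrow0$. Lemma 4.1 applies at every point of $\mathcal Z(0,0)$. Choose $\Lambda_0<1$ larger than the maximum of $\Lambda$ on that set.

The following conditions hold on $\mathcal Z(0,0)$, and together they define a relatively open subset of $\mathcal K_1\times[0,\mu_1]$:

- $v_+>0$, and the inequalities (20) hold strictly for $S_+$;
- $|\psi_+|<\pi/2$ and $\Lambda<\Lambda_0$;
- $v_+\ne m$ or $\Phi(S_+)>M+1$;
- $v_+\ne M$ or $\Phi(S_+)<0$.

They therefore hold on $\mathcal Z(\delta,\mu_0)$ for some $\delta,\mu_0>0$. Fix this $\delta$. We have proved (c), and all of (b) except the bound on $W_+$.

The function $W_+-(\beta-\eta\tau)W$ is continuous, and by (17) it vanishes for $\mu=0$. Also $\varpi_+\ge\rho m/2$ on $\mathcal Z(\delta,\mu_0)$. After decreasing $\mu_0$, we therefore have on this set

$$\frac{|W_+|}{\varpi_+}\le\Lambda_0\frac{|W|}\varpi+(1-\Lambda_0)\delta\le\delta.$$

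This proves (b). □

**Theorem 4.3** *Let Assumption 4.1 hold. There are $C,\kappa_0>0$, depending only on $\rho$ and $\gamma$, with the following property. For the system (13) with $\kappa\ge\kappa_0$, there is a unit vector $\bar x$ such that Algorithm 1 with Rule A, started at $x_0=R\bar x$ with $0<R\le1/(C\sigma\kappa)$, never stops and satisfies, for all $k\ge0$,*

$$\|e_k\|\ge\frac12\Big(1-\frac C{\kappa^2}\Big)^k\|e_0\|, \tag{22}$$

$$\|F(z_k)\|\ge\|F_k\|\ge\frac1C\Big(1-\frac C{\kappa^2}\Big)^k\|F_0\|. \tag{23}$$

*Proof* Take $\kappa_0$ so large that $\mu\le\mu_0$. We first construct an orbit of the reduced iteration that stays in $\mathcal K_\delta$.

Since $d_0=-F_0$, the initial state is $S_0=(v_0,1,v_0,0)$. It lies in $\mathcal K_\delta$ for every $v_0\in I_0=[m,M]$. We construct compact intervals $I_0\supset I_1\supset\cdots$ with two properties:

- on $I_k$, the states $S_0,\dots,S_k$ lie in $\mathcal K_\delta$ and depend continuously on $v_0$;
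- on $I_k$, the function $\Phi(S_k)$ takes a value above $M+1$ and a value below $0$.

For $k=0$ we have $\Phi(S_0)=\omega/v_0-\rho v_0$. This exceeds $M+1$ at $v_0=m$ and is negative at $v_0=M$.

Given $I_k$, the intermediate value theorem provides a compact subinterval $J$ that $\Phi(S_k)$ maps onto $[0,M+1]$. By Lemma 4.2(a), $v_{k+1}$ takes a value below $m$ and a value above $M$ on $J$. Hence $v_{k+1}$ maps some compact subinterval $I_{k+1}\subset J$ onto $[m,M]$. Parts (b) and (c) of Lemma 4.2 give both properties for $I_{k+1}$.

Choose $v_0\in\bigcap_kI_k$. Then $S_k\in\mathcal K_\delta$ for all $k$. Let $\bar x$ be the unit vector in the direction of $(\mu I+B)^{-1}(1,v_0)$.

Next, we check that Algorithm 1 follows this orbit. For small $\mu$, the quantities $\zeta$, $\|G\|$, $\|f\|$, $\|D\|$ and $\tau$ lie between positive constants on $\mathcal K_\delta$. These constants, and $C_1,C_2$ below, depend only on $\rho$ and $\gamma$.

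The residual at the first trial point is $a(f-\zeta D-\zeta\mu^{-1}BD)$. It is nonzero for small $\mu$, because $\|BD\|=q\ge\rho m/2$. So the first trial is rejected. By (8) and (14), the second trial satisfies (6) if and only if

$$\omega f^TD\ge\sigma a\Big(\frac{\rho\zeta}\mu\Big)^2\|G\|\|D\|^2.$$

This holds when $C_1\sigma a\le\mu^2$. The first coordinate of $x_k$ is $a/\mu$, so (7) gives $a\le\mu R$. By induction, the second trial is accepted at every iteration if $R\le\mu/(C_1\sigma)$.

Finally, let $a_k$ be the first coordinate of $F_k$. By (15), $a_k\ge(1-C_2\mu^2)^ka_0$. We also have

$$\|x_k\|\ge a_k/\mu,\qquad\|x_0\|\le a_0\sqrt{\mu^{-2}+M^2}\le2a_0/\mu$$

when $\mu M\le1$, and $a_k\le\|F_k\|\le a_k\sqrt{1+M^2}$. By (14), $\|F(z_k)\|=a_k\rho\zeta\|G\|/\mu\ge\|F_k\|$ for small $\mu$. Since $1\le\mu\kappa\le\sqrt2$ for $\mu\le1$, inequalities (22) and (23) follow. □

The algorithm in [6] stops when either $\|F_k\|$ or $\|F(z_k)\|$ is small. By (23), neither test avoids the lower bound. Multiplying $F$ by a positive constant does not change the iterates, so $\|F_0\|$ can be given any positive value.

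### 4.2 Systems with a symmetric Jacobian at the solution

The direction $\bar x$ in Theorem 4.3 is specially chosen. In the symmetric case, slow convergence occurs on an open set of starting points and for all parameters.

**Theorem 4.4** *Let $\rho,\gamma\in(0,1)$. There are $\kappa_1,c_1>0$, depending only on $\rho$ and $\gamma$, with the following property. Let $F$ be continuous and monotone, with $F(x^*)=0$ and with an $H$-Lipschitz Jacobian near $x^*$. Suppose that $A=F'(x^*)$ is symmetric positive definite, that its extreme eigenvalues $\mu<L$ are simple, and that*

$$\kappa=L/\mu\ge\kappa_1,\qquad H(t+1/L)\le c_1\sigma. \tag{24}$$

*Then there is an open set $U$, with $x^*$ in its closure, such that for $x_0\in U$ Algorithm 1 with Rule A and any of the three directions never stops and satisfies*

$$\lim_{k\to\infty}\frac{\|e_{k+1}\|}{\|e_k\|}=r(\kappa),$$

*where $r(\kappa)$ is given by (3). If $F$ is affine, there are starting points $x_0\ne x^*$ arbitrarily close to $x^*$ with $\|e_k\|=r(\kappa)^k\|e_0\|$ for all $k$.*

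*Proof* Replacing $F$ by $F/L$ and $t$ by $tL$ changes neither the iterates nor (24). So we take $L=1$ and $\mu=1/\kappa$. We use an orthonormal eigenbasis of $A$, with the eigenvalues in increasing order.

Write $F_k=af$ and $d_k=-aD$, where the first coordinate of $f$ is $1$. For an affine map, if the line search ends at its second trial, one iteration is

$$\alpha=\frac{\rho f^TD}{D^TAD},\qquad g=f-\alpha AD,\qquad\lambda=\frac{\omega\alpha f^TD}{\|g\|^2},$$

$$\tilde f=f-\lambda Ag,\qquad\tilde D=\theta\tilde f+\beta D+\eta(\tilde f-f). \tag{25}$$

In this proof, a state is a pair $S=(f,D)$. Let $\tilde r(S)$ be the first coordinate of $\tilde f$, and put $\Psi(S)=(\tilde f,\tilde D)/\tilde r(S)$.

*Step 1: A fixed point of $\Psi$.* For small $\mu$, define

$$f^\mu=(1,0,\dots,0,u_\mu),\qquad u_\mu=\Big(\frac{\rho(1+\mu)-\mu}{1-\rho(1+\mu)}\Big)^{1/2}.$$

At $S=(f^\mu,pf^\mu)$ with $p>0$, we find

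$$\alpha p=\frac1{1+\mu},\qquad g=\frac{(1,0,\dots,0,\mu u_\mu)}{1+\mu},\qquad Ag=\frac{\mu f^\mu}{1+\mu}.$$

Hence $\tilde f=rf^\mu$, where

$$r=1-\frac{\omega\mu(1+u_\mu^2)}{1+\mu^2u_\mu^2}=1-\frac{\omega\mu}{\omega(1+\mu)^2-\mu}=r(\kappa).$$

For all three directions, (4) gives $\Psi(S)=(f^\mu,p_+f^\mu)$ with

$$p_+=1-\frac{1-r}p+\frac{(1-r)^2}{4\gamma p^2}.$$

For small $\mu$, this is a contraction of $[1/2,2]$ into itself. Its fixed point $p_\mu$ tends to $1$ as $\mu\to0$. Thus the $\Psi$-orbit of $S^0=(f^\mu,f^\mu)$ converges to the fixed point $S^*=(f^\mu,p_\mu f^\mu)$. The scalars at $S^*$ satisfy

$$\alpha,\lambda,\theta,r\to1,\qquad\beta,\eta\to0\qquad(\mu\to0). \tag{26}$$

The scalars in (25) depend on the coordinates $2,\dots,n-1$ only through quadratic expressions. So $\Psi'(S^*)$ is block diagonal. It has one $3\times3$ block for the extreme eigenvalues and one $2\times2$ block for each remaining eigenvalue. We show that every block has spectral radius below one.

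*Step 2: The extreme eigenvalues.* Restrict (25) to $f=(1,u)$, $D=(p,q)$ and $A=\operatorname{diag}(\mu,1)$. The resulting map is smooth in $(u,p,q,\mu)$ near $(u_0,1,u_0,0)$, where $u_0^2=\rho/\omega$. We compute its Jacobian for $\mu=0$ in the coordinates $(\phi,u,p)$, with $\phi=q/p-u$.

At the fixed point, $\tilde f-f$, $D-\tilde f$, $\beta$ and $\eta$ vanish, and $\theta-1$ vanishes to second order. Hence $\tilde D=(1+\beta)\tilde f$ up to terms of second order. It follows that $\phi_+$ has zero differential.

The vector $\tilde f$ depends on $D$ only through its direction. So $u_+$ does not depend on $p$, and $\partial p_+/\partial p=0$ at the fixed point. On $\phi=0$ we have

$$u_+=u-\lambda(\omega u-\rho/u).$$

At $u_0$, the bracket vanishes and $\lambda=1$, so $\partial u_+/\partial u=1-2\omega=2\rho-1$.

The Jacobian is therefore triangular, with diagonal $0,\ 2\rho-1,\ 0$. By continuity, its spectral radius stays below one for small $\mu$.

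*Step 3: The other eigenvalues.* The block for an eigenvalue $\nu\in(\mu,1)$ is $E(\nu)/r$, where

$$E(\nu)=\begin{pmatrix}1-\lambda\nu&\lambda\alpha\nu^2\\(\theta+\eta)(1-\lambda\nu)-\eta&(\theta+\eta)\lambda\alpha\nu^2+\beta\end{pmatrix}$$

and the scalars are evaluated at $S^*$. By (26), the eigenvalues of $E(\nu)$ tend to $0$ and $1-\nu+\nu^2\ge3/4$, uniformly for $\nu\in[0,1]$. For small $\mu$, they are therefore real numbers $\xi_1,\xi_2$ with $|\xi_1|<1/4<r$ and $\xi_2>1/2$.

The function $\det(rI-E(\nu))$ is quadratic in $\nu$. Its leading coefficient $\lambda\alpha(\eta-r(\theta+\eta))$ is negative for small $\mu$. By Step 1, it vanishes at $\nu=\mu$ and $\nu=1$. Hence $(r-\xi_1)(r-\xi_2)>0$ for $\mu<\nu<1$, which gives $\xi_2<r$.

Thus $\Psi'(S^*)$ has spectral radius below one. All restrictions on $\mu$ depend only on $\rho$ and $\gamma$.

*Step 4: The line search.* Along the orbit of $S^0$, the number $\hat s=f^TD/(D^TAD)$ is at most $2/\rho$. The first coordinate of $f-\hat sAD$ is $1-\mu/(\rho(1+\mu))$, which exceeds $1/2$ for small $\mu$. So the closure of this orbit has a compact neighbourhood $\mathcal N$ on which $\Psi$ is smooth, $f^TD>0$, and

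$$\hat s\le C_3,\qquad\|D\|\le C_3\|f-\hat sAD\|,$$

where $C_3\ge1$ depends only on $\rho$.

Consider an iteration for $F$ itself, with $x_k$ near $x^*$, state in $\mathcal N$ and small $a>0$. The constants in the $O$-terms below may depend on $F$ and on the parameters. We have $e_k=aA^{-1}f+O(a^2)$ and $s_k=\hat s+O(a)$. At the first trial point $\bar z=x_k+s_kd_k$, the residual is $F(\bar z)=a(f-\hat sAD)+O(a^2)$. For small $a$, therefore, $s_k\le2C_3$ and $\|d_k\|\le2C_3\|F(\bar z)\|$.

By (2), $(F_k+s_k\Delta_k)^Td_k=0$. Taylor's formula at $x_k$ then gives

$$|F(\bar z)^Td_k|\le\tfrac12Hs_k(s_k+t)\|d_k\|^3\le2C_3^2H(1+t)\,s_k\|F(\bar z)\|\|d_k\|^2.$$

With $c_1=1/(4C_3^2)$, condition (24) shows that the first trial is rejected. At the second trial, the left side of (6) is $\omega a^2f^TD+O(a^3)$ and the right side is $O(a^3)$. So this trial is accepted, and

$$S_+=\Psi(S)+O(a),\qquad a_+=a\big(\tilde r(S)+O(a)\big). \tag{27}$$

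*Step 5: Convergence to the fixed point.* By Steps 2 and 3, in a suitable norm $\Psi$ is a contraction on a closed ball $\mathcal B\subset\mathcal N$ centred at $S^*$. We choose $\mathcal B$ so small that $\tilde r(\mathcal B)\subset(0,1)$. By (27), an orbit that enters $\mathcal B$ with sufficiently small $a$ stays in $\mathcal B$. Along it, $a_k\to0$ geometrically and $S_k\to S^*$.

The $\Psi$-orbit of $S^0$ reaches the interior of $\mathcal B$ in finitely many steps. By (27), so does the true orbit whenever $F_0=af$ with $a>0$ small and $f$ close to $f^\mu$. By the inverse function theorem, these starting points form an open set $U$ with $x^*$ in its closure. We may use one $U$ for all three directions. On $U$ we have $a_{k+1}/a_k\to r$ and $e_k/a_k\to A^{-1}f^\mu$, which proves the limit.

If $F$ is affine, the error terms in (27) vanish. Taking $F_0=af^\mu$ with small $a$ then gives $e_k=r^ke_0$. □

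We have $r(\kappa)=1-1/\kappa+O(\kappa^{-2})$. Steepest descent on a symmetric linear system contracts the energy norm by at most $(\kappa-1)/(\kappa+1)=1-2/\kappa+O(\kappa^{-2})$ from every starting point. Thus, on $U$ and for large $\kappa$, each MRMIL method asymptotically needs about twice as many iterations as steepest descent needs in its worst case.

**Corollary 4.5** *Let $N(\kappa,\epsilon)$ be the largest number of iterations that Algorithm 1 with Rule A needs to stop or to reach $\|e_k\|\le\epsilon\|e_0\|$, over all problems satisfying Assumption 3.1 with $L/\mu=\kappa$ and $\sigma R\le1$. Let $N_{\rm sym}(\kappa,\epsilon)$ be the same quantity for symmetric $A$. For all sufficiently large $\kappa$ and all $\epsilon\in(0,1/4]$,*

$$N_{\rm sym}(\kappa,\epsilon)=\Theta\big(\kappa\log(1/\epsilon)\big),$$

*and, under Assumption 4.1,*

$$N(\kappa,\epsilon)=\Theta\big(\kappa^2\log(1/\epsilon)\big).$$

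*The constants depend only on $\rho$ and $\gamma$.*

*Proof* The upper bounds follow from Theorem 3.3. The lower bounds follow from the last statement of Theorem 4.4 and from (22). □

## 5 Conclusion

In this paper, we have found the worst-case complexity of the MRMIL methods, in the form in which they were tested, on strongly monotone linear systems. It has order $\kappa\log(1/\epsilon)$ for symmetric systems and, under Assumption 4.1, order $\kappa^2\log(1/\epsilon)$ in general. With the tested parameters, none of the three directions has a better order than the others. Rule B removes the extra factor $\kappa$ on nonsymmetric linear systems and costs no more to compute than Rule A.

Our proof of the $\kappa^2$ lower bound does not cover MRMIL2 with $\rho\le(\sqrt5-1)/2$, or MRMIL3 with $\rho<1/2<\gamma$. It also makes no claim about typical starting points for the system (13).

## Appendix: Test problem

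We verify that Theorem 4.4 applies to Problem 8 of [6]. Let $n=l^2$ and $h=1/(l+1)$, and let $A_0$ be the five-point Laplacian on the $l\times l$ grid, with diagonal entries $4$. The problem is

$$F(x)=A_0x+h^2(x_1^3,\dots,x_n^3)^T-10h^2(1,\dots,1)^T.$$

This map is strongly monotone, so it has a unique zero $x^*$. Evaluating the equation at a largest and at a smallest component of $x^*$ gives $0\le x_i^*\le10^{1/3}$.

The Jacobian $F'(x)=A_0+3h^2\operatorname{diag}(x_i^2)$ is symmetric positive definite. On the ball of radius $1/2$ about $x^*$ we have $|x_i|\le3$, so we may take $H=18h^2$. The extreme eigenvalues of $F'(x^*)$ satisfy

$$\mu\le8\sin^2(\pi h/2)+3\cdot10^{2/3}h^2\le34h^2,\qquad L\ge4.$$

Hence $\kappa\ge n/9$.

For large $c$, the matrix $cI-F'(x^*)$ is nonnegative and irreducible. The same is true of $F'(x^*)$ after a checkerboard change of signs of the coordinates. By the Perron–Frobenius theorem, $\mu$ and $L$ are simple.

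For fixed $\rho,\gamma,\sigma,t$, condition (24) therefore holds for all large $n$. For each sufficiently large $n$, there is then a nonempty open set of starting points from which all three methods, with Rule A, satisfy

$$\lim_{k\to\infty}\frac{\|e_{k+1}\|}{\|e_k\|}=r(\kappa)\ge1-\frac{10}n.$$
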